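# Deterministic Limits of Financial Connectedness: Arbitrary Tails and General Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectedness shares can converge even when the innovations have no covariance matrix. We determine when this happens for independent, identically distributed innovations, with no moment, regular-variation or stable-limit assumption. If a limiting network has positive entries and no constant row, every innovation must lie in the domain of attraction of the normal law. Under a noncancellation condition, we give necessary and sufficient population conditions for a recipient's shares to converge to any prescribed vector, for every response power. With regularly varying tails of index below two, the only deterministic networks divide attribution equally within isolated blocks, and we identify all systems that produce them. These results complete and extend the stabilization result of Zhu et al. (2026). We also strengthen their characterization of response accounting by deriving the power rules from priority orderings, without an additive score.

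## 1 Introduction

A connectedness table divides each market's forecast-error variance among the sources of shocks (Pesaran and Shin 1998; Diebold and Yilmaz 2014). It can be computed from any sample, whether or not a population covariance exists. For which innovation laws does the table settle down? Which tables can it settle on?

Suppose a supervisor watches one bank's shares approach 55%, 30% and 15% as the record lengthens. One explanation is that no single day matters. Another is that a few days dominate every sum of squares, but their effects cancel in the ratios. We show that the second explanation generally cannot produce these numbers: cancellation of extremes forces equal shares among all sources that receive credit.

Zhu et al. (2026) raised the stabilization question. Their Proposition 1 assumes that a scalar multiple of the sample covariance converges to a stable random matrix $S_\nu$ with positive diagonal. It states that the squared-response shares have a deterministic limit exactly when they are almost surely constant at $S_\nu$. They exclude constancy when the support of $S_\nu$ has interior, and give rank-one and diagonal examples where it holds. This leaves open which laws and propagation systems give constancy. It also leaves out unequal tail indices, the boundary index two, and tails that are not regularly varying.

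We treat all of these for iid innovations. Theorem 1 restricts the possible limits under every homogeneous accounting rule. Theorem 2 is an exact criterion stated in terms of the innovation law. Corollary 2 solves the constancy problem explicitly in the regularly varying case. Theorem 3 concerns the other foundational result of Zhu et al., their Theorem 1, which derives absolute and squared accounting from an additive score. We replace additivity by conditions on priorities and obtain exactly the family of rules covered by Theorem 2.

Random limits of heavy-tailed sample correlations appear in Davis and Mikosch (1998) and van der Hofstad and Litvak (2014), both under regular variation. Sepanski and Pan (2000) prove a weak law for the sample covariance under attraction to the normal law, and the sufficiency half of Corollary 1 is of that kind. Our converse results are closer in spirit to those of Breiman (1965) and Giné et al. (1997) for self-normalized sums. We use O'Brien's (1980) criterion for a negligible maximum and, like Kevei and Mason (2012), subsequential infinitely divisible limits. The additional difficulty here is that the coordinates can grow at unrelated random rates. Theorem 3 adapts classical tools of measurement theory, credited in Section 3.

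Section 2 states the stabilization results, and Section 3 characterizes the accounting rules. All proofs are in the Electronic Companion.

## 2 Population foundations without tail assumptions

### 2.1 Shares, exposures and noncancellation

Fix $K\ge2$, $H\ge1$ and propagation matrices $\Phi_0=I,\Phi_1,\dots,\Phi_{H-1}$. Let $P_i$ be the $H\times K$ matrix with rows $e_i'\Phi_h$. A *homogeneous score* is a continuous function $V$ on $\mathbb R^H$, positive away from zero, such that $V(tx)=|t|^rV(x)$ for some $r>0$. Define
$$
x_{ij}(S)=\frac{P_iSe_j}{\sqrt{s_{jj}}},\qquad C_{ij}(S,V)=\frac{V(x_{ij}(S))}{\sum_kV(x_{ik}(S))}.
$$
The *power scores* are $V_r(x)=\sum_h|x_h|^r$. The choice $r=2$ gives the row-normalized generalized variance decomposition, and $r=1$ gives cumulative-deviation attribution.

The innovations $\varepsilon_t$ are iid copies of a vector $\varepsilon\in\mathbb R^K$ with no constant coordinate. Let $\widehat\Sigma_T$ be their centered sample covariance, and put $\widehat C=C(\widehat\Sigma_T,V)$, with rows $\widehat C_i$. These are defined with probability tending to one. Because $\widehat\Sigma_T$ is translation invariant, we choose the location so that $E(a'\varepsilon)=0$ whenever $E(a'\varepsilon)^2<\infty$.

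A random vector $W$ is *light* if $x\mapsto E(\|W\|^2;\|W\|\le x)$ is slowly varying. For a scalar, this means that $W$ is in the domain of attraction of the normal law. A light vector has all moments of order below two, but its variance may be infinite. A probability vector is *flat* if its nonzero entries are equal.

The *exposure* of recipient $i$ is the path $P_i\varepsilon$. Let $U_i$ index the nonzero columns of $P_i$, that is, the innovations that reach $i$. The *noncancellation condition* for $i$ is
$$
\sum_{k\in U_i}\widehat\sigma_{kk}=O_p\big(\operatorname{tr}P_i\widehat\Sigma_TP_i'\big).\tag{N}
$$
It says that the recipient's sample forecast-error variance is not negligible beside the sample variances that feed it. Two cases make it automatic.

- Under the hypotheses of Proposition 1 of Zhu et al., (N) holds for every propagation system. The trace is at least $\widehat\sigma_{ii}$, and the ratios $\widehat\sigma_{kk}/\widehat\sigma_{ii}$ are tight.
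- If the nonzero columns of $P_i$ are linearly independent, (N) holds for every innovation law. This covers $H=1$ and diagonal propagation. It also covers almost every VAR(1) when $H\ge K$, since the determinant of the first $K$ rows of $P_i$ is a polynomial in the coefficients that is nonzero at a cyclic permutation matrix.

### 2.2 The possible limits

**Theorem 1 (Rigidity of deterministic limits).** *Let $V$ be any homogeneous score.*

1. *Suppose (N) holds for $i$ and $P_i\varepsilon$ is not light. Then some flat vector $c^*$ satisfies*
$$\limsup_{T\to\infty}\Pr(\|\widehat C_i-c^*\|<\eta)>0\quad\text{for every }\eta>0.$$
*Hence a deterministic limit of the row is flat, and a deterministic limit of any single share $\widehat C_{ij}$ belongs to $\{0,1,\frac12,\dots,\frac1K\}$.*
2. *For every propagation system, with or without (N), suppose $\widehat C\xrightarrow{p}C_0$ for a deterministic $C_0$. If $\varepsilon_j$ is not light, then column $j$ of $C_0$ contains a zero or some row of $C_0$ is flat.*

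Section EC.1.3 shows that (N) cannot be dropped from the first part.

To see that lightness is the exact boundary, put $\psi(x)=\|x\|^2/(1+\|x\|^2)$. For large real $T$, define marginal scales $a_j(T)$ by
$$
T\,E\,\psi\big(\varepsilon_j/a_j(T)\big)=1.\tag{1}
$$
Let $\Sigma_T=E(\varepsilon\varepsilon';\ |\varepsilon_j|\le a_j(T)\text{ for all }j)$.

**Corollary 1 (The boundary for fully connected networks).** *Let $V$ be a homogeneous score and let (N) hold for all recipients. If every $\varepsilon_j$ is light, then $\widehat C-C(\Sigma_T,V)\xrightarrow{p}0$. If $C_0$ has positive entries and no constant row, then*
$$
\widehat C\xrightarrow{p}C_0\iff\text{every }\varepsilon_j\text{ is light and }C(\Sigma_T,V)\to C_0.
$$

For $K=2$ and $H=1$, this is a statement about Pearson's coefficient under an arbitrary bivariate law. The squared sample correlation converges in probability to a constant in $(0,1)$ exactly when both marginals are attracted to the normal law and the squared correlation computed from $\Sigma_T$ converges to that constant.

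### 2.3 An exact criterion for stabilization

Fix a recipient $i$, and write
$$
a_0(T)=\max_{k\in U_i}a_k(T),\qquad y=\frac{P_i\varepsilon}{a_0(T)},\qquad z_j=\frac{\varepsilon_j}{a_j(T)}.
$$

**Theorem 2 (When a recipient's shares stabilize).** *Let $V=V_r$ for any $r>0$, and let (N) hold for $i$. Let $c$ be a probability vector with support $B$. Then $\widehat C_i\xrightarrow{p}c$ if and only if the following conditions hold, with limits taken over real $T\to\infty$.*

- **(C1) Flatness.** *Either $c$ is flat or $P_i\varepsilon$ is light.*
- **(C2) Shared extremes.** *For $j,k\in B$,*
$$T\,E\{\psi(z_j)-\psi(z_k)\}^2\to0.$$
- **(C3) Decoupling.** *For $j\notin B$,*
$$T\,E\{\psi(y)\psi(z_j)\}\to0,\qquad T\,E(yz_j;\ \|y\|\le1,\ |z_j|\le1)\to0.$$
- **(C4) Balance.** *For $j,k\in B$ and every continuous, compactly supported $f\ge0$ on $\mathbb R^H\times\mathbb R^B$,*
$$c_kV_r\big(TE\{f(y,z_B)\,yz_j\}\big)-c_jV_r\big(TE\{f(y,z_B)\,yz_k\}\big)\to0.$$

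Credited sources must have their extremes on the same dates and with the same standardized size. Uncredited sources must share neither extremes nor truncated covariance with the exposure. The credited proportions must also survive any reweighting of the extremes.

With finite variances, (C1) and (C2) are automatic, and the other two conditions identify $c$ as the population row. The theorem also covers slowly varying tails, for which no deterministic rescaling gives the sample variances a positive finite limit.

### 2.4 Regularly varying innovations

**Corollary 2 (Classification under infinite variance).** *Let $\varepsilon$ be multivariate regularly varying with index $\nu\in(0,2)$ and angular measure $\Lambda$. Suppose $d_j=(\int|v_j|^\nu\,d\Lambda)^{1/\nu}>0$ for all $j$. Then $C(\widehat\Sigma_T,V_r)$ has a deterministic limit in probability if and only if the nodes can be partitioned into blocks with two properties.*

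1. *Each $v\in\operatorname{supp}\Lambda$ is nonzero exactly on one block $B$. The ratio $|v_j|/d_j$ is constant on $B$, and $P_iv=0$ for $i\notin B$.*
2. *For each block $B$, each $i\in B$, all directions $v^1,\dots,v^m$ of that block and all weights $w_l\ge0$, the value*
$$V_r\Big(\sum_lw_l\operatorname{sign}(v^l_j)P_iv^l\Big)$$
*is the same for every $j\in B$.*

*The limit is $1/|B|$ when $i$ and $j$ lie in the same block $B$, and zero otherwise. For $r=2$, the second property says that $(P_iv)'(P_i\tilde v)=0$ for all $i\in B$ and all nonparallel directions $v,\tilde v$ of $B$.*

Thus only finitely many deterministic networks are possible. All are symmetric, so every net spillover is zero. An angular measure with infinite support never yields one.

Cancellation within a block does not require a single common shock. Take $\varepsilon=(Z,\sigma Z)'$, where $Z$ is symmetric and regularly varying with index below two, and $\sigma$ is an independent fair sign. Let $H=2$, and let $\Phi_1$ exchange the coordinates. The directions $\pm(1,1)$ and $\pm(1,-1)$ satisfy both properties. Every share therefore tends to $1/2$, although the stable covariance limit is nonsingular and the limiting sample correlation is random.

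## 3 Attribution rules from priorities alone

Let $V$ now be any real function on finite paths, and write $(x,w)$ for concatenation. The following conditions involve only comparisons between paths.

- **(A1) Common periods do not affect priorities.** $V(x)\ge V(\tilde x)\iff V(x,w)\ge V(\tilde x,w)\iff V(w,x)\ge V(w,\tilde x)$.
- **(A2) Units do not affect priorities.** If $V(x)\ge V(\tilde x)$, then $V(tx)\ge V(t\tilde x)$ for all $t>0$.
- **(A3) Magnitude matters.** Sign changes leave $V$ unchanged, $a\mapsto V(a)$ is nondecreasing on $[0,\infty)$, $V(0,0)=V(0)<V(1)$, and $V(1,1)\le V(\beta)$ for some $\beta>0$.

**Theorem 3 (Ordinal characterization of response accounting).** *Conditions (A1)–(A3) hold if and only if $V$ is a strictly increasing function of $V_r$ for some $r>0$, which is then unique. In that case:*

- *$r=1$ if and only if $V(a+b)=V(a,b)$ for a single pair $a,b>0$;*
- *$r=2$ if and only if $V(\sqrt2)=V(1,1)$;*
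- *$V=V_r$ if $V$ is also additive with $V(1)=1$.*

Both scores in Theorem 1 of Zhu et al. satisfy these conditions, and one indifference now identifies each ordering. Without additivity, quadratic scaling does not identify response energy, since $V_r^{2/r}$ scales quadratically for every $r$.

Related characterizations of power forms are due to Bohnenblust (1940) for norms and Skaperdas (1996) for contest shares. Our proof uses Hölder's construction of an additive scale (see Krantz et al. 1971). The disjoint-interval argument of Debreu (1954) takes the place of continuity and Archimedean assumptions.

## 4 Conclusion

Attraction to the normal law is the boundary for the stabilization of a fully connected network with no constant row. Beyond that boundary, a recipient satisfying (N) can stabilize only by giving equal credit to sources that share their extremes, and Theorem 2 says exactly when it does. This holds for every response power, so changing from squared to absolute accounting does not repair the covariance input.

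The analysis takes innovations to be iid and propagation to be known. For recipients that violate (N), we obtain the restriction in Theorem 1(2) but no exact criterion.

---

# Electronic Companion

Section EC.1 proves Theorem 1. Section EC.2 proves Theorem 2 and both corollaries. Section EC.3 proves Theorem 3.

## EC.1 Rigidity of deterministic limits

### EC.1.1 Normalized responses

For a function $W$ of the innovation, put $\langle W\rangle=(\sum_t\|W_t\|^2)^{1/2}$. The *leverage* of observation $t$ is $\ell_t(W)=\|W_t\|^2/\langle W\rangle^2$, with $0/0=0$. O'Brien's (1980) theorem, applied to $\|W\|^2$, states that for $W$ not almost surely zero,
$$
\max_t\ell_t(W)\xrightarrow{p}0\iff W\text{ is light}.\tag{EC.1}
$$

Fix $i$ and write $P=P_i$, $U=U_i$ and $Y=P\varepsilon$. Set
$$
g_t=Y_t/\langle Y\rangle,\qquad u_{jt}=\varepsilon_{jt}/\langle\varepsilon_j\rangle,\qquad b_j=\sum_tg_tu_{jt}.
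$$
By Cauchy–Schwarz, $\|b_j\|\le1$ and, for every $t$,
$$
\|b_j-g_tu_{jt}\|^2\le\{1-\ell_t(Y)\}\{1-\ell_t(\varepsilon_j)\}.\tag{EC.2}
$$
Expanding $\sum_tY_t'P\varepsilon_t$ gives
$$
\langle Y\rangle=\sum_{k\in U}(Pe_k)'b_k\,\langle\varepsilon_k\rangle.\tag{EC.3}
$$

*Centering is negligible.* For $W=a'\varepsilon$ not almost surely zero, $T\overline W^2=o_p(\langle W\rangle^2)$. With finite variance, this follows from the choice of location and the law of large numbers. With infinite variance, $T^{-1/2}\langle W\rangle\to\infty$, and the claim follows by taking $L$ large in
$$
|\overline W|\le L+\big(T^{-1}\#\{t:|W_t|>L\}\big)^{1/2}\,T^{-1/2}\langle W\rangle .
$$
Hence $x_{ij}(\widehat\Sigma_T)/(\operatorname{tr}P\widehat\Sigma_TP')^{1/2}=b_j+o_p(1)$, and (N) is equivalent to $\langle\varepsilon_U\rangle=O_p(\langle Y\rangle)$. Together with (EC.3), this gives three facts.

- **(F1)** On the event $\langle\varepsilon_U\rangle\le M\langle Y\rangle$, we have $\max_k\|b_k\|\ge\gamma(M)>0$ and $\widehat C_{ij}=V(b_j)/\sum_kV(b_k)+o_p(1)$.
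- **(F2)** Under (N), $\widehat C_i\xrightarrow{p}c$ if and only if $b_j\xrightarrow{p}0$ for $j\notin B=\operatorname{supp}c$ and $D_{jk}:=c_kV(b_j)-c_jV(b_k)\xrightarrow{p}0$ for $j,k\in B$.
- **(F3)** Under (N), if $b_j\xrightarrow{p}0$ for all $j\notin B$, then $\langle Y\rangle=O_p(\langle\varepsilon_{U\cap B}\rangle)$.

### EC.1.2 Thinning the sample

Let $\mathcal W$ be the list $\varepsilon_1,\dots,\varepsilon_K,P_1\varepsilon,\dots,P_K\varepsilon$ of $m=2K$ coordinates and exposures.

**Lemma EC.1 (Dominant or negligible leverage).** *Let $\mathcal A\subset\mathcal W$ and $0<\eta\le\delta<1/2$. Suppose*
$$\limsup_T\Pr\{\exists t:\ \ell_t(W)\ge\delta\text{ for all }W\in\mathcal A\}>0.$$
*Then the following event also has positive upper limiting probability: some $t$ has $\ell_t(W)\ge1-\eta$ for all $W\in\mathcal A$ and $\ell_t(W)\notin(\eta,1-\eta)$ for all $W\in\mathcal W$.*

*Proof.* Put $p=\eta^2/\{4m(m+1)\}$ and $T_l=\lceil p^lT\rceil$ for $0\le l\le m+1$. Condition on a sample containing an observation $t$ as in the hypothesis, and permute the sample uniformly at random. With probability at least $p^{m+1}$, observation $t$ lands among the first $T_{m+1}$ positions. Condition on this too.

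Let $R_l(W)$ be the sum of $\|W_s\|^2$ over the other observations in the first $T_l$ positions. These observations form nested uniform random subsets. For large $T$, the mean of $R_{l+1}(W)$ given the subset at level $l$ is therefore at most $2pR_l(W)$. By Markov's inequality, with probability at least $1/2$,
$$R_{l+1}(W)\le\eta^2R_l(W)\quad\text{for all }W\in\mathcal W\text{ and }0\le l\le m.$$

On this event, each step multiplies the leverage odds $\ell_t/(1-\ell_t)$ by at least $\eta^{-2}$. Each $W$ thus has leverage in $(\eta,1-\eta)$ at no more than one level, and members of $\mathcal A$ have leverage at least $1-\eta$ from level one onward. One of the levels $1,\dots,m+1$ has the required property. Unconditionally, the first $T_l$ permuted observations are an iid sample of size $T_l$, which proves the lemma. ∎

**Proof of Theorem 1.** We first record an observation. Suppose that $\ell_t(Y)\ge1-\eta$, that no $\ell_t(\varepsilon_k)$ lies in $(\eta,1-\eta)$, and that $B_t=\{k:\ell_t(\varepsilon_k)\ge1-\eta\}$ is nonempty. By (EC.2), $b_k=\pm g_t+O(\sqrt\eta)$ on $B_t$ and $b_k=O(\sqrt\eta)$ elsewhere. Since $\|g_t\|^2\ge1-\eta$, the row is close to the flat vector on $B_t$. The error is $o_p(1)$ plus a term that vanishes uniformly as $\eta\to0$.

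*Part 1.* By (EC.1) and (N), there are $\delta$ and $M$ such that, with positive upper limiting probability, $\langle\varepsilon_U\rangle\le M\langle Y\rangle$ and some $\ell_t(Y)\ge\delta$. Since $\|Y_t\|$ is at most a constant times $\max_{k\in U}|\varepsilon_{kt}|$, some $k\in U$ then has $\ell_t(\varepsilon_k)\ge\delta'$ for a constant $\delta'>0$. There are finitely many $k$, so we may fix one. Apply Lemma EC.1 with $\mathcal A=\{Y,\varepsilon_k\}$ and use the observation. There are finitely many flat vectors, so one of them serves for all $\eta$.

*Part 2.* Apply (EC.1) and Lemma EC.1 with $\mathcal A=\{\varepsilon_j\}$. On the resulting event, choose the recipient $i$ that maximizes $\langle\varepsilon_i\rangle$. For this recipient, (F1) applies with $M=\sqrt K$. If $\ell_t(Y)\ge1-\eta$, its row is nearly flat by the observation. Otherwise $\ell_t(Y)\le\eta$, so (EC.2) gives $\|b_j\|\le2\sqrt\eta$, and $\widehat C_{ij}$ is nearly zero. Let $\eta\to0$. ∎

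### EC.1.3 The role of noncancellation

Let exactly one of $X,W,\varepsilon_3$ be nonzero in each period, each with probability $1/3$. When nonzero, let them be symmetric stable with indices $1$, $4/5$ and $2$, respectively. Put $\varepsilon_1=W+2X$ and $\varepsilon_2=W+X$. Take $H=2$, and let the third row of $\Phi_1$ be $(1,-1,0)$. The exposure $P_3\varepsilon=(\varepsilon_3,X)'$ is not light.

The norms $\langle X\rangle,\langle W\rangle,\langle\varepsilon_3\rangle$ have exact orders $T,T^{5/4},T^{1/2}$ in probability. Their uncentered cross-products vanish, so their sample correlations are $O_p(T^{-1})$. After multiplication by $\sqrt T$, the responses of recipient 3 to sources 1 and 2 have norms asymptotic to $2\langle X\rangle^2/\langle W\rangle$ and $\langle X\rangle^2/\langle W\rangle$. These have order $T^{3/4}$, while the own response has order $T^{1/2}$. For $r=2$, the row converges to $(4/5,1/5,0)$, which is not flat.

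## EC.2 The exact criterion

Throughout this section, (N) holds for the recipient under consideration.

### EC.2.1 Poisson limits and random scales

View $\zeta=(y,z_1,\dots,z_K)$ as a point of the compact space
$$\mathcal K=(\mathbb R^H\cup\{\infty\})\times(\mathbb R\cup\{\infty\})^K,$$
and index the block $y$ by $0$. Since $\|y\|$ is at most a constant times $\|z\|$, equation (1) makes $TE\psi(\zeta)$ bounded.

By weak compactness of bounded measures, every sequence $T\to\infty$ has a subsequence with a *limit pair* $(\Gamma,\Pi)$. Here $\Gamma$ is a positive-semidefinite matrix, $\Pi$ is a measure on $\mathcal K\setminus\{0\}$, and
$$
TE\,h(\zeta)\to\operatorname{tr}(Q\Gamma)+\int h\,d\Pi\tag{EC.4}
$$
whenever $h$ is bounded, continuous $\Pi$-almost everywhere, and equal to $\zeta'Q\zeta+o(\|\zeta\|^2)$ near zero. With $\psi(\infty)=1$, equation (1) becomes
$$
\Gamma_{jj}+\int\psi(z_j)\,d\Pi=1\qquad(1\le j\le K).\tag{EC.5}
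$$

Along this subsequence, take samples of size $n$ with $n/T\to\lambda\in(0,\infty)$. Away from zero, the points $\zeta_t$ converge to a Poisson process with mean measure $\lambda\Pi$ (Resnick 2007, Theorem 5.3). The sum of $\zeta_t\zeta_t'$ over $\|\zeta_t\|\le\delta'$ has variance $O(\delta'^2)$. Letting $\delta'\to0$ shows that, for fixed $\delta$ with $\Pi(\|\zeta\|=\delta)=0$, and jointly with the points,
$$
\sum_{\|\zeta_t\|\le\delta}\zeta_t\zeta_t'\Rightarrow\lambda\Gamma+\sum_{\|\zeta\|\le\delta}\zeta\zeta'.
$$
Sums without the index $t$ run over the Poisson points. Only finitely many of these have norm above $\delta$.

By Skorokhod's representation, we take these convergences to be almost sure. Then
$$
\langle y\rangle^2\to s_0=\lambda\operatorname{tr}\Gamma_{00}+\sum\|y\|^2,\qquad\langle z_j\rangle^2\to s_j=\lambda\Gamma_{jj}+\sum z_j^2
$$
in $[0,\infty]$. A limit is infinite exactly when some point is infinite in that block. When $s_0$ and $s_j$ are finite,
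$$\sum_ty_tz_{jt}\to S_{0j}=\lambda\Gamma_{0j}+\sum yz_j.$$

If $n=\lambda T$ with $\lambda\ge2$, then $\sum_t\psi(z_{jt})$ has mean $\lambda$ and variance at most $\lambda$. Chebyshev's inequality gives
$$
\Pr(\langle z_j\rangle<1)\le4/\lambda.\tag{EC.6}
$$

One normalization may miss the size of the sample, since $s_j$ can be zero or infinite. The next lemma shows that finitely many normalizations suffice, up to one observation.

**Lemma EC.2 (Finitely many scales).** *Fix $j$ and $\eta>0$. There are a finite set $\Theta\subset(0,\infty)$ and $L<\infty$ with the following property. For large $n$, with probability at least $1-\eta$, a sample of size $n$ satisfies*
$$
\langle z_j\rangle\ge1,\qquad\langle z_j\rangle^2-\max_tz_{jt}^2\le L\tag{EC.7}
$$
*under the normalization $T=n/\lambda$ for some $\lambda\in\Theta$.*

*Proof.* Take a large integer $m$. Put $\theta=m^{-2/3}$ and $\Theta=\{\theta,2\theta,\dots,m\theta\}$. Let $A_l=a_j(n/(l\theta))$ and $A_0=\infty$, so that $nE\psi(\varepsilon_j/A_l)=l\theta$. We discard three events.

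First, $\langle\varepsilon_j\rangle<A_m$ has probability at most $4m^{-1/3}$, by (EC.6).

Second, on the band $2A_l<|x|<A_{l-1}$ we have $\psi(x/A_l)-\psi(x/A_{l-1})\ge3/10$. The expected number of observations in this band is therefore at most $4\theta$. The probability that some band contains two observations is at most $8m\theta^2=8m^{-1/3}$.

Third, $A_l^{-2}\sum_t\varepsilon_{jt}^2\mathbf 1\{|\varepsilon_{jt}|\le2A_l\}$ has mean at most $5l\theta$. The probability that it exceeds $L$ for some $l$ is at most $5m^{4/3}/L$.

Outside these events, let $l\ge1$ be the least index with $\langle\varepsilon_j\rangle\ge A_l$. All observations are below $A_{l-1}$ in magnitude, and at most one exceeds $2A_l$. Thus (EC.7) holds with $\lambda=l\theta$. Choose $m$ large, and then $L$ large. ∎

### EC.2.2 Uncredited sources

**Lemma EC.3 (Vanishing responses).** *For each $j$, $b_j\xrightarrow{p}0$ if and only if both limits in (C3) hold.*

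*Proof.* By (EC.4), those limits hold exactly when every limit pair satisfies
$$
\Pi(y\ne0,\ z_j\ne0)=0,\qquad\Gamma_{0j}=0.\tag{EC.8}
$$

*Necessity.* Suppose $b_j\xrightarrow{p}0$, and take $\lambda=1$. With positive probability, no point has $y$ or $z_j$ infinite. On that event $S_{0j}=0$ almost surely. A Poisson sum is constant only if its summand vanishes almost everywhere. Hence $yz_j=0$ almost everywhere on the finite part of $\Pi$, and $\Gamma_{0j}=0$.

If the first half of (EC.8) still failed, then with positive probability exactly one point would have $y$ or $z_j$ infinite, and both would be nonzero at that point. The corresponding observation would have leverage tending to one in one of $Y,\varepsilon_j$, and bounded away from zero in the other. By (EC.2), $b_j$ would stay away from zero, a contradiction.

*Sufficiency.* Assume (EC.8). Normalize samples of size $n$ at $T=n/\lambda$, and pass to a limit pair. By (EC.6), both $\langle z_j\rangle\ge1$ and $\langle\varepsilon_U\rangle\ge a_0$ hold outside an event of probability $8/\lambda$. When they hold, (N) gives $1/\langle y\rangle=O_p(1)$.

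The sum of $y_tz_{jt}$ over $\|\zeta_t\|\le\delta$ tends to zero. Each of the finitely many remaining observations has $y_t\to0$ or $z_{jt}\to0$, so its contribution $g_tu_{jt}$ vanishes in probability. Thus $\limsup_n\Pr(\|b_j\|>\eta)\le8/\lambda$ for every $\eta>0$. Let $\lambda\to\infty$. ∎

For a set $B$, let $N=\{\zeta:z_k=\infty\text{ for some }k\in B\}$. Let $\Omega$ be the event that no Poisson point lies in $N$. It has positive probability.

**Lemma EC.4 (Scale of the exposure).** *Suppose $b_j\xrightarrow{p}0$ for all $j\notin B$. For every limit pair and every $\lambda$, $s_0<\infty$ almost surely on $\Omega$. If $\Pi(N)<1$, then $s_0>0$ almost surely on $\{\min_{k\in B}s_k>0\}$.*

*Proof.* Pass to a subsequence on which $a_k/a_0\to\theta_k\in[0,1]$ for $k\in U$, with $\theta_{k_0}=1$ for some $k_0$. By (F3),
$$
\langle y\rangle=O_p\Big(\sum_{k\in U\cap B}\frac{a_k}{a_0}\langle z_k\rangle\Big),
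$$
which proves the first claim.

If $\Pi(N)<1$, then (EC.5) gives $\Gamma_{k_0k_0}+\int_{N^c}\psi(z_{k_0})\,d\Pi>0$. Hence $\Pr(\Omega,\ s_{k_0}>0)>0$, and (N) gives $\Pr(\Omega,\ s_0>0)>0$. The displayed bound now forces $\theta_k>0$ for some $k\in U\cap B$. By (N) again, $s_k>0$ implies $s_0>0$ almost surely. ∎

In the setting of this lemma, $\xi=(y,z_B)$ is finite $\Pi$-almost everywhere on $N^c$. Let $\Pi_B$ be the image of $\Pi|_{N^c}$ under $\xi$, with the origin removed, and let $\Gamma_B$ be the corresponding block of $\Gamma$. Let $\mathcal C$ be the closed convex cone generated by $\Gamma_B$ and the matrices $\xi\xi'$ with $\xi\in\operatorname{supp}\Pi_B$. On $\Omega$,
$$\sum_t\xi_t\xi_t'\to S=\lambda\Gamma_B+\sum\xi\xi'\in\mathcal C.$$

For $f$ as in (C4), equation (EC.4) gives $TE\{f(\xi)\xi\xi'\}\to f(0)\Gamma_B+\int f\,\xi\xi'\,d\Pi_B$. These limits form a convex subcone of $\mathcal C$. Concentrating $f$ near zero or near a support point shows that this subcone is dense. Hence, given (C3), condition (C4) is equivalent to the following identity for every limit pair:
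$$
c_kV_r(G_{0j})=c_jV_r(G_{0k})\qquad(G\in\mathcal C,\ j,k\in B).\tag{EC.9}
$$

### EC.2.3 Necessity

**Lemma EC.5 (An identity with no nontrivial solution).** *Let $r>0$, and let $\alpha_h,\beta_h$ be finitely many real affine functions. If*
$$\sum_h|\alpha_h(x)|^r=x^{r/2}\sum_h|\beta_h(x)|^r$$
*on an open interval in $(0,\infty)$, then all these functions vanish identically.*

*Proof.* Discard the zero functions. After shrinking the interval and changing signs, assume the others are positive on it.

If $r$ is an odd integer, one polynomial equals $\sqrt x$ times another, so both vanish.

If $r$ is an even integer, the identity is polynomial. Setting $x=0$ gives $\alpha_h(0)=0$ for all $h$. Dividing by $x^{r/2}$ and setting $x=0$ again gives $\beta_h(0)=0$. The two sides are then multiples of $x^r$ and $x^{3r/2}$, so both vanish.

If $r$ is not an integer, continue the identity analytically to the upper half-plane. Suppose some of the functions have a root $x_0\ne0$. They are positive multiples of one function $\alpha$. Their contribution to the difference of the two sides is $(A-A'x^{r/2})\alpha(x)^r$, with $A,A'\ge0$ not both zero. This vanishes to noninteger order at $x_0$, while all other terms are analytic there, a contradiction. Every function is therefore a constant or a multiple of $x$. Linear independence of $1,x^{r/2},x^r,x^{3r/2}$ finishes the proof. ∎

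**Proof of necessity in Theorem 2.** Suppose $\widehat C_i\xrightarrow{p}c$. Theorem 1 gives (C1). Fact (F2) and Lemma EC.3 give (C3). Fix a limit pair and $j,k\in B$.

*Step 1: infinite points coincide.* We claim that $\Pi(z_k=\infty,\ z_j\ne\infty)=0$. Suppose not, and take $\lambda=1$. Then $\Pr(s_k=\infty,\ s_j<\infty)>0$. By (EC.5),
$$
\Gamma_{jj}+\int_{z_k\ne\infty}\psi(z_j)\,d\Pi>1-\Pi(z_k=\infty)\ge0,
$$
so also $\Pr(s_k<\infty,\ s_j>0)>0$. There are therefore constants $L,M$ and a sequence $L_T\to\infty$ such that the following two events have probabilities bounded away from zero:
$$
\begin{aligned}
E_1&=\{\langle z_k\rangle\ge L_T,\ \langle z_j\rangle\le L,\ \langle\varepsilon_U\rangle\le M\langle Y\rangle\},\\
E_2&=\{\langle z_k\rangle\le L,\ \langle z_j\rangle\ge1/L,\ \langle\varepsilon_U\rangle\le M\langle Y\rangle\}.
\end{aligned}
$$

Fix a large integer $q$, and take independent samples numbered $0,\dots,q$, each of size $\lfloor T\rfloor$. With probability bounded away from zero, sample $0$ lies in $E_1$ and the others lie in $E_2$. On this event, every union $J$ of the samples satisfies $\langle\varepsilon_U\rangle_J\le M\langle Y\rangle_J$.

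Each union is unconditionally an iid sample, so its row converges to $c$ in probability. We can thus choose a sequence of realizations in this event along which the ratios $V(b_l^J)/\sum_{l'}V(b_{l'}^J)$ converge to $c_l$ for all $J$ and $l$. By (F1), eventually $\|b_k^J\|\ge\gamma$ for all $J$, where $\gamma>0$ does not depend on $q$.

The responses of a union satisfy
$$
\langle Y\rangle_J\,b_l^J=\sum_{m\in J}\frac{\langle z_l\rangle_m}{\langle z_l\rangle_J}\,\langle Y\rangle_m\,b_l^m.
$$
Take $l=k$ and the full union. The weight of sample $0$ tends to one and the other weights tend to zero, so $\gamma\langle Y\rangle_J\le\langle Y\rangle_0+o(\langle Y\rangle_J)$. Eventually $\langle Y\rangle_J\le2\langle Y\rangle_0/\gamma$. Some $m\ge1$ then has $\langle Y\rangle_m\le2\langle Y\rangle_0/(\gamma\sqrt q)$.

Now take $J=\{0,m\}$ and put $\rho=\langle Y\rangle_J/\langle Y\rangle_0$. The same formula gives
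$$
\rho\,b_k^J=b_k^0+o(1),\qquad\|\rho\,b_j^J-w\,b_j^0\|\le\frac2{\gamma\sqrt q},
$$
where $w=\langle z_j\rangle_0/\langle z_j\rangle_J\le(1+L^{-4})^{-1/2}<1$. Hence $V(b_j^J)/V(b_k^J)$ differs from $w^rV(b_j^0)/V(b_k^0)$ by an amount that is arbitrarily small when $q$, and then $T$, is large. Both ratios of scores tend to $c_j/c_k>0$. This contradiction proves the claim.

It follows that, up to $\Pi$-null sets, $N=\{z_l=\infty\}$ for every $l\in B$. Equation (EC.5) becomes
$$
\Gamma_{ll}+\int_{N^c}\psi(z_l)\,d\Pi=1-\Pi(N)\qquad(l\in B).\tag{EC.10}
$$

*Step 2: an identity on the cone.* Define the continuous, positively homogeneous function
$$
F(G)=c_kG_{kk}^{r/2}V_r(G_{0j})-c_jG_{jj}^{r/2}V_r(G_{0k}).
$$
At $\sum_t\xi_t\xi_t'$, it equals $(\langle y\rangle\langle z_j\rangle\langle z_k\rangle)^rD_{jk}$. By (F2), $F(S)=0$ almost surely on $\Omega$, for every $\lambda$.

Given $\Omega$, the support of $S$ contains $\lambda\Gamma_B+\xi^1\xi^{1\prime}+\dots+\xi^m\xi^{m\prime}$ for every finite list of points of $\operatorname{supp}\Pi_B$, with repetitions allowed. Indeed, with positive probability the Poisson points above a small threshold approximate exactly this list, while the independent sum of the smaller points is small. Zhu et al. use the same support argument for stable limits. Since $\lambda$ is arbitrary, the positive multiples of these matrices are dense in $\mathcal C$. Therefore $F=0$ on $\mathcal C$.

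*Step 3: equal magnitudes.* We show that $G_{jj}=G_{kk}$ on $\mathcal C$. If $\Pi(N)=1$, both vanish by (EC.10). Suppose $\Pi(N)<1$.

By (EC.10), with positive probability $\Omega$ occurs and $s_l>0$ for all $l\in B$. On this event, Lemma EC.4 gives $0<s_0<\infty$. Since $c_j>0$, (F1) keeps $b_j$ away from zero in probability, so $S_{0j}\ne0$ there. Thus none of $G_{0j},G_{jj},G_{kk}$ vanishes identically on $\mathcal C$. Choose a relative interior point $G$ of $\mathcal C$ with $G_{0j}\ne0$, $G_{jj}>0$ and $G_{kk}=1$.

Suppose the linear forms $G_{jj}$ and $G_{kk}$ were not proportional on $\mathcal C$. Some matrix $\Delta$ in the span of $\mathcal C$ would then have $\Delta_{jj}=1$ and $\Delta_{kk}=0$. Restrict $F=0$ to a short segment through $G$ in direction $\Delta$, parametrized by its $(j,j)$ entry $x$. This is an identity of the form in Lemma EC.5, contradicting $G_{0j}\ne0$.

Hence, for some $\kappa>0$, we have $\Gamma_{jj}=\kappa\Gamma_{kk}$ and $z_j^2=\kappa z_k^2$ almost everywhere on $N^c$. The quantity $\kappa\Gamma_{kk}+\int_{N^c}\psi(\sqrt\kappa\,z_k)\,d\Pi$ is strictly increasing in $\kappa$, so (EC.10) forces $\kappa=1$.

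We have shown that $\psi(z_j)=\psi(z_k)$ $\Pi$-almost everywhere for every limit pair. By (EC.4), this is (C2). Dividing $F=0$ by $G_{jj}^{r/2}$ gives (EC.9) when $G_{jj}>0$. When $G_{jj}=G_{kk}=0$, both sides of (EC.9) vanish because $G$ is positive semidefinite. This proves (C4). ∎

### EC.2.4 Sufficiency

**Proof of sufficiency in Theorem 2.** Assume (C1)–(C4). Lemma EC.3 gives $b_l\xrightarrow{p}0$ for $l\notin B$. By (F2), it remains to show that $D_{jk}\xrightarrow{p}0$ for $j,k\in B$. By Lemma EC.2, it suffices to prove this on the event (EC.7) for fixed $\lambda$ and $L$, along a subsequence with a limit pair.

Condition (C2) gives $z_l^2=z_j^2$ $\Pi$-almost everywhere for all $l\in B$. By (EC.5), $\Gamma_{ll}=\Gamma_{jj}$, and hence $s_l=s_j$. If (EC.7) holds infinitely often along the subsequence, then $s_j\ge1$ and at most one Poisson point lies in $N$. There are two cases.

*No point in $N$.* If $\Pi(N)=1$, then (EC.5) gives $s_j=0$ on $\Omega$, so this case does not arise. Otherwise, Lemma EC.4 gives $0<s_0<\infty$. Hence $b_l\to S_{0l}/\sqrt{s_0s_j}$ for all $l\in B$, with $S\in\mathcal C$. By (EC.9), $D_{jk}\to0$.

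*One point in $N$.* The corresponding observation $t$ has $\ell_t(\varepsilon_l)\to1$ for all $l\in B$. By (EC.2), $b_l=\pm g_t+o(1)$ for these $l$. If $c$ is flat, this gives $D_{jk}\to0$. If $c$ is not flat, then $Y$ is light by (C1), so $g_t\xrightarrow{p}0$ by (EC.1). All $K$ vectors $b_l$ would then vanish on this event. By (N) and (F1), the event has probability zero. ∎

### EC.2.5 The corollaries

**Proof of Corollary 1.** Suppose every coordinate is light. Then every limit pair has $\Pi=0$. Otherwise $\Pi(z_j\ne0)>0$ for some $j$, and with positive probability $\max_t\ell_t(\varepsilon_j)$ would stay away from zero, contrary to (EC.1).

Consequently, both $\sum_{t\le T}\zeta_t\zeta_t'$ and $TE(\zeta\zeta';\ \max_j|z_j|\le1)$ converge to $\Gamma$. Here $\Gamma_{jj}=1$ by (EC.5). By (N) and (F1), the vectors $\Gamma_{0j}$ are not all zero. Both $\widehat C_{ij}$ and $C_{ij}(\Sigma_T,V)$ therefore converge along the subsequence to $V(\Gamma_{0j})/\sum_kV(\Gamma_{0k})$. This proves the first assertion.

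A positive row is flat only if it is constant. Theorem 1(2) therefore makes lightness necessary for convergence to $C_0$, and the equivalence follows. ∎

**Proof of Corollary 2.** Regular variation and Karamata's theorem give $a_j(T)/a_k(T)\to d_j/d_k$ and $\Gamma=0$. The measure $\Pi$ has no infinite points. Its finite support is the union of the rays through
$$
(P_iv/d_0,\ v_1/d_1,\dots,v_K/d_K),\qquad v\in\operatorname{supp}\Lambda,
$$
where $d_0=\max_{k\in U_i}d_k$. Every $s_j$ is positive and finite. Thus (N) holds, and the impact component $\langle\varepsilon_i\rangle/\langle Y\rangle$ of $b_i$ stays away from zero in probability. No exposure is light, since its moments of order in $(\nu,2)$ are infinite.

By Theorem 2, (EC.8) and (EC.9), row $i$ converges to a vector with support $B_i$ exactly when that vector is flat and the following hold:

- $|v_j|/d_j$ is constant over $j\in B_i$ for each $v\in\operatorname{supp}\Lambda$;
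- $v_jP_iv=0$ for each such $v$ and each $j\notin B_i$;
- $V_r\big(\sum_lw_l(v_j^l/d_j)P_iv^l\big)$ is constant over $j\in B_i$ for all directions $v^l$ and weights $w_l\ge0$.

Suppose all rows converge. Then $i\in B_i$ for every $i$. If $v_i\ne0$, then $P_iv\ne0$, and the first two conditions give $\{j:v_j\ne0\}=B_i$. Every $i$ has such a direction, so the sets $B_i$ form a partition. If $v_i=0$, then $v$ vanishes on $B_i$ and has a nonzero coordinate elsewhere, which forces $P_iv=0$. This proves property 1, and the third condition becomes property 2. Conversely, the two properties give all three conditions, with $B_i$ the block containing $i$.

For $r=2$, compare the coefficients of $w_1w_2$. Property 2 says that $\operatorname{sign}(v_j\tilde v_j)\,(P_iv)'(P_i\tilde v)$ is constant over $j\in B$ for each pair of directions of $B$. By property 1, the sign is constant exactly when $v$ and $\tilde v$ are parallel. ∎

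## EC.3 Response accounting

**Proof of Theorem 3.** Every strictly increasing function of $V_r$ satisfies (A1)–(A3). For the converse, it suffices to consider nonnegative paths. Write $x\preceq w$ for $V(x)\le V(w)$, and $n*x$ for $n$ consecutive copies of $x$. Let $0*x$ be the single-period zero path.

By (A1), comparisons can be concatenated and common segments cancelled. From $V(0,0)=V(0)$ we obtain $V(x,0)=V(x)=V(0,x)$. By (A2) and (A3), appending a positive entry strictly raises $V$.

*Every entry is bounded by finitely many unit entries.* If $t\preceq m*1$ for one $t>1$, then (A1) and (A2) give $t^k\preceq m^k*1$ for all $k$, and monotonicity proves the claim. Otherwise $(1,1)\prec t$ for every $t>1$. Then $s\prec(s,s)\prec s'$ whenever $0<s<s'$. The intervals $(V(s),V(s,s))$ would form an uncountable disjoint family of nonempty open intervals, which is impossible. By (A2), it also follows that each $t>0$ satisfies $1\preceq m*t$ for some $m$.

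*An additive scale.* The integer $\mu(x)=\max\{m\ge0:m*1\preceq x\}$ is now finite, and
$$\mu(x)+\mu(w)\le\mu(x,w)\le\mu(x)+\mu(w)+1.$$
Hence $\varphi(x)=\lim_n\mu(n*x)/n$ exists. It is nondecreasing for $\preceq$, positive on nonzero paths, and satisfies $\varphi(1)=1$.

Given two paths, label them so that $(x,w)\preceq(w,x)$. Exchanging adjacent segments gives
$$
(n*x,\,n*w)\preceq n*(x,w)\preceq n*(w,x)\preceq(n*w,\,n*x).
$$
Applying $\mu$ and dividing by $n$ yields $\varphi(x,w)=\varphi(w,x)=\varphi(x)+\varphi(w)$.

*The exponent.* With $m=\mu(n*x)$, we have
$$
m*1\preceq n*x\preceq(m+1)*1.\tag{EC.11}
$$
Multiply these paths by $t>0$, apply $\varphi$, divide by $n$, and let $n\to\infty$. This gives $\varphi(tx)=\varphi(t)\varphi(x)$. On $(0,\infty)$, the function $\varphi$ is thus multiplicative and nondecreasing, with $\varphi(\beta)\ge2$. Therefore $\varphi(t)=t^r$ for some $r>0$, and $\varphi=V_r$.

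*Ties.* Monotonicity of $\varphi$ shows that $V_r(x)<V_r(w)$ implies $x\prec w$. Suppose $V_r(x)=V_r(w)>0$ but $x\prec w$. The intervals $(V(tx),V(tw))$, $t>0$, would again be nonempty and pairwise disjoint, which is impossible. All zero paths are tied. Hence $V$ is a strictly increasing function of $V_r$.

The tie between $(1,1)$ and $2^{1/r}$ determines $r$ and gives the criterion for $r=2$. For $a,b>0$, the equation $(a+b)^r=a^r+b^r$ holds only at $r=1$. Finally, if $V$ is additive with $V(1)=1$, then (EC.11) gives $m\le nV(x)\le m+1$, so $V=\varphi=V_r$. ∎
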